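\documentclass[12pt,leqno]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
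\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large On the information carried by aggregates of randomized\\[1mm]
Poisson INAR(1) and Gaussian AR(1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sum of $N$ independent stationary INAR(1) processes with Poisson innovations, or of $N$ independent stationary Gaussian AR(1) processes, is observed at $n$ consecutive times. The innovation law is fixed and known. We determine, to leading order, how much this sum reveals about the $N$ coefficients. Let the coefficients be independent with density $\psi(a)(1-a)^\beta$, $a\in(0,1)$, where $\psi$ has a positive finite limit at $1$, and let $N=n^{\gamma+o(1)}$. For all $\beta\in(-1,\infty)$ and $\gamma\in[0,\infty)$, the log-likelihood ratio of the conditional law of the sum given the coefficients to its unconditional law, divided by $(\log n)^3$, converges in $L^1$ to an explicit constant, the same in both models. Hence so does the normalized mutual information. For $\beta\in(0,1)$ the constant is positive exactly when $0<\gamma<1+\beta$. We also show that, over all finite sets of coefficients with $\sum_i(1-a_i)^{-1}\leq n^A$, where $A\geq1$ is fixed, the minimax cumulative Kullback--Leibler risk of forecasting the sum is asymptotic to $(\log n)^3/(12\pi^2)$.
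\end{abstract}

\section{Introduction and main results}

Robinson \cite{Rob} and Granger \cite{Gra} found that autoregressive processes of order 1 with random coefficients can have long memory, and that this memory passes to the sum of many independent copies. Their work has led to two lines of research.

The first describes the sum when the number $N$ of copies and the length $n$ of the observation period are both large. Pilipauskait\.e and Surgailis \cite{PilSur} found the simultaneous limits of the partial sums for a coefficient density behaving like $(1-a)^\beta$ near $1$. For $\beta\in(0,1)$, the limit is a fractional Brownian motion if $N/n^{1+\beta}\to\infty$, and a Brownian motion with a random variance if $N/n^{1+\beta}\to0$. For integer-valued autoregressive (INAR(1)) processes with Poisson innovations, iterated limits were obtained in \cite{BNP1,NedPap}. Barczy, Ned\'enyi and Pap \cite{BNP2}, whose paper is our starting point, proved simultaneous limits for $\beta\in(-1,0]$ and rapidly growing $N$.

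The second line is disaggregation, the recovery of the individual dynamics from the sum. Leipus et al.\ \cite{LOPV} and Celov et al.\ \cite{CLP} estimate the density of the coefficients from the limit aggregate, which corresponds to $N=\infty$; see also the survey \cite{LPPS}.

Behind both lines is the question of how much of the individual dynamics survives aggregation when $N$ and $n$ are finite. Limit theorems for partial sums answer it only in part, since they concern a few linear functionals of the data. Here we measure everything that the observed path says about the coefficients, by their mutual information. We find its leading term for all $\beta>-1$ and all polynomial growth rates of $N$, and also its largest possible value.

Throughout, $\log$ is the natural logarithm and $y_+:=\max\{y,0\}$. We write $\TV(P,Q):=\sup_B|P(B)-Q(B)|$, and $\KL$, $\Ent$ and $I(\cdot\,;\cdot)$ denote Kullback--Leibler divergence, entropy and mutual information. For a sequence $f$, let $\nabla f(t):=f(t+1)-f(t)$.

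Fix $\lambda\in(0,\infty)$. A \emph{population} is a vector $\ba=(a_1,\ldots,a_N)\in(0,1)^N$ with some $N\geq1$, and its entries are the coefficients of its \emph{units}. Let $(X_k^{(i)})_{k\in\ZZ}$, $i=1,\ldots,N$, be independent strictly stationary processes of one of the following two kinds.
\begin{itemize}
\item[(P)] $X^{(i)}_k=a_i\circ X^{(i)}_{k-1}+\vare^{(i)}_k$, where $\circ$ is binomial thinning and the innovations are independent and Poisson with mean $\lambda$. This is the model of \cite{BNP2}.
\item[(G)] $X^{(i)}_k=a_iX^{(i)}_{k-1}+\vare^{(i)}_k$, where the innovations are independent and normal with mean $0$ and variance $\lambda$.
\end{itemize}
All statements below hold in both models. We observe only
\[
 Y:=(X_1,\ldots,X_n),\qquad X_k:=\sum_{i=1}^NX_k^{(i)} .
\]
Let $P_{\ba}$ be the law of $Y$, and let $p(y\,|\,\ba)$ be its density with respect to counting measure in (P) and Lebesgue measure in (G). The covariance function of the aggregate is
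\[
 r_{\ba}(t)=\sum_{i=1}^Nv(a_i)a_i^{|t|},\qquad
 v(a):=\frac{\lambda}{1-a}\ \text{ in (P)},\qquad v(a):=\frac{\lambda}{1-a^2}\ \text{ in (G)}.
\]

In the randomized model, $\bal=(\alpha_1,\ldots,\alpha_N)$ has independent entries with density
\begin{equation}\label{mixing}
 \psi(a)(1-a)^\beta,\quad a\in(0,1),\qquad\text{where}\quad\beta\in(-1,\infty),\quad\lim_{a\uparrow1}\psi(a)=\psi_1\in(0,\infty),
\end{equation}
and $Y$ has law $P_{\ba}$ given $\bal=\ba$. Let $p(y):=\EE p(y\,|\,\bal)$ and
\[
 \iota_n:=\log\frac{p(Y\,|\,\bal)}{p(Y)},\qquad\text{so that}\qquad\EE\iota_n=I(\bal;Y).
\]

\begin{Thm}\label{T1}
Assume \eqref{mixing}, and let $N=N_n$ satisfy $\log N_n/\log n\to\gamma\in[0,\infty)$. Put $\beta_*:=\min\{\beta,2-\beta\}$. Then
\[
 \frac{\iota_n}{(\log n)^3}\to\cI(\beta,\gamma):=\frac1{4\pi^2}\int_0^{\gamma/(1+\beta)}(1-\gamma+\beta_*t)_+^2\,\dd t
 \qquad\text{in $L^1$ as $n\to\infty$.}
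\]
In particular, $I(\bal;Y)=(\cI(\beta,\gamma)+o(1))(\log n)^3$.
\end{Thm}

The integral is elementary. With $\gamma_*:=(1+\beta)/\max\{1,2\beta-1\}$,
\begin{equation}\label{closed}
 \cI(\beta,\gamma)=\frac{(1-\gamma/\gamma_*)_+^3-(1-\gamma)_+^3}{12\pi^2\beta_*}\ \text{ if }\beta\notin\{0,2\},
 \qquad
 \cI(\beta,\gamma)=\frac{\gamma(1-\gamma)_+^2}{4\pi^2(1+\beta)}\ \text{ otherwise}.
\end{equation}
Thus $\cI(\beta,\gamma)>0$ if and only if $0<\gamma<\max\{1,\gamma_*\}$. For $\beta\in(0,1)$, the upper end corresponds to the critical rate $N=n^{1+\beta}$ of \cite{PilSur}. For $\beta\in(-1,0)$, information of order $(\log n)^3$ persists beyond that rate, for all $\gamma<1$. The constant is not monotone in $\gamma$: it is largest at $\gamma=\gamma_*/(1+\sqrt{\gamma_*}+\gamma_*)$. For example, when $\beta=0$, the most informative aggregate has $n^{1/3+o(1)}$ units and carries $(1+o(1))(\log n)^3/(27\pi^2)$ nats.

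The second theorem makes no assumption on the number of units or on a distribution of the coefficients, apart from a polynomial bound on the size of the aggregate. For $A\geq1$, let $\cA_n$ be the set of all populations, of any length, with $\sum_i(1-a_i)^{-1}\leq n^A$.

\begin{Thm}\label{T2}
For each fixed $A\geq1$,
\[
 \inf_Q\sup_{\ba\in\cA_n}\KL(P_{\ba}\,\|\,Q)=\sup_{\bal}I(\bal;Y)=(1+o(1))\,\frac{(\log n)^3}{12\pi^2}
 \qquad\text{as $n\to\infty$,}
\]
where $Q$ runs over all probability laws on $\RR^n$ and $\bal$ over all random elements of $\cA_n$.
\end{Thm}

By the chain rule, $\KL(P_{\ba}\|Q)$ is the expected excess logarithmic loss, summed over $n$ one-step forecasts of the aggregate, of a forecaster who uses $Q$ against one who knows all the coefficients. So Theorem \ref{T2} gives the worst-case cost of not knowing the micro-level parameters, and Theorem \ref{T1} gives its average cost under \eqref{mixing}. Some bound on the size is needed, since already for $N=1$ the order of magnitude of $X_1$ carries unbounded information as $a_1\uparrow1$.

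In model (P) the main obstacle is that the likelihood has no usable form. Revealing the arrival and departure time of each immigrant would give a Poisson likelihood, but the resulting bounds deteriorate as the number of units grows, and are too weak here. The next proposition bounds the distance between two count aggregates by the quantity that governs the Gaussian case. It is stated in the coordinate
\[
 x(a):=\frac{1-a}{1+a},\qquad\text{for which}\quad x\leq1-a\leq2x,\quad a\leq\ee^{-2x},\quad\frac{\lambda}{4x}\leq v(a)\leq\frac\lambda x .
\]

\begin{Pro}\label{P}
Let $M\geq1$ and $\kappa\in(0,1]$. There is a constant $C=C(\lambda,M,\kappa)$ with the following property. Let $\ell\in\{1,2,4,\ldots\}$ with $\ell\leq n$. Let $\ba,\ba'$ be populations which differ only in units with $\ee^{-M}<\ell x\leq1$, and which have the same number $K\geq C$ of such units. Let $K_0$ be the smaller of their numbers of units with $x>\ee^{-M}$. Suppose that $\Delta:=r_{\ba'}-r_{\ba}$ satisfies, with some $\delta\geq n^{-2}$,
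\begin{equation}\label{hyp}
 |\Delta(t)|\leq n^{-8}\quad(0\leq t\leq16),\qquad
 |\nabla^i\Delta(t)|\leq\delta\ell^{-i}\ee^{-\kappa t/\ell}\quad(t\geq0,\ 0\leq i\leq3).
\end{equation}
Then
\[
 \TV(P_{\ba},P_{\ba'})\leq\frac{C\delta\sqrt{n\ell}}{\max\{K\ell^2,K_0\}}+\frac Cn .
\]
\end{Pro}

\begin{Rem}
The following heuristic explains the constant in Theorem \ref{T1}. About $N\ell^{-1-\beta}$ units have $1-a$ of order $1/\ell$. Their sampling fluctuation appears in the spectrum near frequency $1/\ell$ with signal-to-noise ratio $S=n\ell^{\beta_*}/N$. A fluctuation which oscillates with frequency $\tau$ in the variable $\log x$ is damped by the factor $\ee^{-\pi|\tau|/2}$. The formula for parallel Gaussian channels then suggests
\[
 \frac1{4\pi}\int_\RR(\log S-\pi|\tau|)_+\,\dd\tau=\frac{(\log S)_+^2}{4\pi^2}
\]
nats per unit of $\log\ell$. It remains to integrate over the occupied scales $1\leq\ell\leq N^{1/(1+\beta)}$.
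\proofend
\end{Rem}

\begin{Rem}
For regular models with a fixed number $d$ of parameters, the information is asymptotic to $\frac d2\log n$; see Rissanen \cite{Ris}, who treats Gaussian ARMA processes, and Clarke and Barron \cite{ClaBar}. The use of coverings to bound the information in larger models is developed in Haussler and Opper \cite{HauOpp} and Yang and Barron \cite{YanBar}. Our rounding of Fourier coefficients follows the computation of the entropy of analytic functions in Kolmogorov and Tikhomirov \cite{KolTik}. The factor $\ee^{-\pi|\tau|/2}$, and its role in limiting the information in a Laplace transform, go back to McWhirter and Pike \cite{McWPik}.

Several authors have quantified how well long memory is approximated by a few modes. Beckermann and Townsend \cite{BecTow} show that positive definite Hankel matrices of order $n$ have $\vare$-rank $O(\log n\log(1/\vare))$, S{\o}rbye et al.\ \cite{SMR} fit short sums of AR(1) processes to fractional Gaussian noise, and Song \cite{Song} studies the state dimension needed to forecast a fractional process. We are not aware of earlier results on the mutual information or on the minimax risk in Theorems \ref{T1} and \ref{T2}.

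The proof of Proposition \ref{P} uses the generating function from \cite{BNP1,BNP2}. It also forgets which arrival belongs to which departure. That a sample of pairs loses most of its information about dependence when the pairing is forgotten is known from the broken sample problem, see Bai and Hsing \cite{BaiHsi}; see also Han and Niles-Weed \cite{HanNil}.

Our results give only the leading term. When $\cI(\beta,\gamma)=0$, Theorem \ref{T1} says no more than that the information is $o((\log n)^3)$. Other innovation laws and superpolynomial $N$ are not treated.
\proofend
\end{Rem}

In Section \ref{Proofs} we prove Proposition \ref{P}, then two lemmas giving upper and lower bounds on the information, and then the theorems. Appendix \ref{AppA} contains the distributional facts we need about the aggregate. Appendix \ref{AppB} relates covariances to Fourier coefficients in the variable $\log x$, and Appendix \ref{AppC} gives a small ball estimate for such coefficients.

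\section{Proofs}\label{Proofs}

The letters $C$ and $c$ denote positive constants which may change from line to line. Along with Proposition \ref{P} we prove the following crude bound, valid for any two populations:
\begin{equation}\label{crude}
 \TV(P_{\ba},P_{\ba'})\leq Cn^2\max_{0\leq t<n}|r_{\ba}(t)-r_{\ba'}(t)| .
\end{equation}

\noindent{\bf Proof of Proposition \ref{P} in model (G).}
Let $\Sigma,\Sigma'$ be the two covariance matrices of $Y$. Along $\Sigma_\theta:=(1-\theta)\Sigma+\theta\Sigma'$, the Fisher information equals $\frac12\|\Sigma_\theta^{-1/2}(\Sigma'-\Sigma)\Sigma_\theta^{-1/2}\|^2$, with the Hilbert--Schmidt norm. Its square root bounds the $L^1$ norm of the derivative of the density. Hence, for an invertible matrix $W$,
\begin{equation}\label{gauss}
 \Sigma,\Sigma'\geq(W^\top W)^{-1}\qquad\text{implies}\qquad\TV(P_{\ba},P_{\ba'})\leq\|W(\Sigma'-\Sigma)W^\top\| .
\end{equation}
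Since $|1-a\ee^{\ii\omega}|\leq2$, the covariance matrix of each unit is at least $\lambda/4$ times the identity. This gives \eqref{crude} and, under \eqref{hyp} and if $K_0\geq1$, the bound $C\delta\sqrt{n\ell}/K_0$.

Next put $b:=1-1/\ell$. If $\ell x(a)\leq1$, then $|a-b|\leq1/\ell\leq|1-b\ee^{\ii\omega}|$, so $|1-a\ee^{\ii\omega}|\leq2|1-b\ee^{\ii\omega}|$. Comparing spectral densities, we get $\Sigma,\Sigma'\geq\frac14\lambda K(W_0^\top W_0)^{-1}$, where
\[
 (W_0y)_1:=\sqrt{1-b^2}\,y_1,\qquad(W_0y)_k:=y_k-by_{k-1},\quad k\geq2 .
\]
Consider $W_0(\Sigma'-\Sigma)W_0^\top$. For $k,k'\geq2$ and $t=|k-k'|$, its $(k,k')$ entry is $\ell^{-2}\Delta(t)-b\nabla^2\Delta(t-1)$ if $t\geq1$, and has modulus at most $4n^{-8}$ if $t=0$. In both cases it is bounded by $C\delta\ell^{-2}\ee^{-\kappa t/\ell}$. The $(1,k)$ entry, $k\geq2$, is bounded by $C\delta\ell^{-3/2}\ee^{-\kappa k/\ell}$, and the $(1,1)$ entry by $C\delta/\ell$. The squared norm is therefore at most $C\delta^2n\ell^{-3}$, and \eqref{gauss} gives the bound $C\delta\sqrt{n\ell}/(K\ell^2)$.
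\proofend

\noindent{\bf Proof of Proposition \ref{P} in model (P).}
\emph{Step 1: interpolation.} For $\theta\in[0,1]$, let $\EE_\theta$ refer to the sum of two independent aggregates: that of $\ba$ with innovation mean $(1-\theta)\lambda$, and that of $\ba'$ with innovation mean $\theta\lambda$. It has the representation \eqref{repr} with the means $g_\theta:=(1-\theta)g_{\ba}+\theta g_{\ba'}$.

For $\varphi:\ZZ^n\to[0,1]$, let $T_i\varphi(y):=\varphi(y+e_i)$ if $1\leq i\leq n$, where $e_i$ is the $i$th unit vector, and let $T_i$ be the identity for all other $i\in\ZZ$. Put $T_{s,t}:=T_{s+1}\cdots T_t$, an empty product being the identity. By \eqref{pgf}, the law of $Y$ is the convolution exponential of a finite signed measure which is affine in $\theta$. Hence
\[
 \frac{\dd}{\dd\theta}\EE_\theta\varphi(Y)=\EE_\theta\cL_\Delta\varphi(Y),\qquad
 \cL_\Delta:=\Delta(0)\sum_i(T_i-1)+\sum_{i<j}\Delta(j-i)(T_i-1)T_{i,j-1}(T_j-1).
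\]
We have $|\cL_\Delta\varphi|\leq n^2\max_{0\leq t<n}|\Delta(t)|$, which proves \eqref{crude}.

The same bound shows that the lags $t\leq16$ contribute at most $n^{-6}$. We may therefore redefine $\Delta(t):=0$ for all $t\leq16$. The second condition in \eqref{hyp} remains true with $C\delta$ in place of $\delta$, because $n^{-8}\leq\delta\ell^{-3}$. It remains to bound $|\EE_\theta\cL_\Delta\varphi(Y)|$ uniformly in $\theta$ and $\varphi$. We use the identity
\begin{equation}\label{mecke}
 \EE f(\xi+1)=\EE\bigl(f(\xi)\,\xi/\mu\bigr)\qquad\text{for a Poisson variable $\xi$ with mean $\mu$.}
\end{equation}

\emph{Step 2: the case $K_0\geq K\ell^2$.} This case includes $\ell=1$. The variables $\xi_{i-1,i}$ in \eqref{repr} have mean $\mu=g_\theta(1)\geq\lambda\ee^{-M}K_0$, so $\mu\geq\ell/\kappa$ if $K$ is large enough. With $\omega_i:=\xi_{i-1,i}/\mu$, \eqref{mecke} gives $\EE_\theta\cL_\Delta\varphi(Y)=\EE_\theta(\varphi(Y)S)$, where
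\[
 S:=\sum_{1\leq i<j\leq n}\Delta(j-i)(\omega_i-1)\omega_{i+1}\cdots\omega_{j-1}(\omega_j-1).
\]
The summands are orthogonal, since in the product of two different ones the variable with the smallest or the largest index occurs only once, and is centered. Therefore
\[
 \EE_\theta S^2\leq\frac n{\mu^2}\sum_{t\geq1}\Delta(t)^2\Bigl(1+\frac1\mu\Bigr)^{t-1}\leq\frac{C\delta^2n\ell}{K_0^2},
\]
as required. From now on $K_0<K\ell^2$, so $\ell\geq2$.

\emph{Step 3: localization.} Take a smooth function $\zeta:\RR\to[0,1]$ which equals $0$ on $(-\infty,8]$ and $1$ on $[16,\infty)$. Then $\Delta=\sum_h\Delta_h$, where $h$ runs over $1,2,4,\ldots,\ell$ and
\[
 \Delta_h(t):=\Delta(t)\bigl(\zeta(t/h)-\zeta(t/(2h))\bigr)\quad(h<\ell),\qquad\Delta_\ell(t):=\Delta(t)\zeta(t/\ell).
\]
The sequence $\Delta_h$ vanishes for $t\leq8h$ and, if $h<\ell$, also for $t\geq32h$. Summing the third differences from $0$ gives $|\nabla^i\Delta(t)|\leq C\delta t^{3-i}\ell^{-3}$ for $i\leq2$. Using this for $h<\ell$ and \eqref{hyp} for $h=\ell$, we get
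\begin{equation}\label{Deltah}
 |\nabla^i\Delta_h(t)|\leq C\delta h^{3-i}\ell^{-3}\ee^{-\kappa t/h},\qquad t\geq0,\quad i=0,1,2.
\end{equation}

Fix $h$. The functions $\chi_u(i):=(1-|i-u|/h)_+$, $u\in h\ZZ$, sum to one. For $u,w\in h\ZZ$ put $R(i,j):=\chi_u(i)\chi_w(j)\Delta_h(j-i)$ and
\[
 k_{u,w}(s,t):=R(s+1,t)-R(s,t)-R(s+1,t+1)+R(s,t+1).
\]
Since $(T_i-1)T_{i,j-1}(T_j-1)=T_{i-1,j}-T_{i,j}-T_{i-1,j-1}+T_{i,j-1}$, we have
\begin{equation}\label{local}
 \cL_{\Delta_h}=\sum_{u,w}\sum_{s,t}k_{u,w}(s,t)T_{s,t}.
\end{equation}
Here we keep only those $u,w$ for which neither $\chi_u$ nor $\chi_w$ vanishes identically on $\{1,\ldots,n\}$, since the other pairs contribute the zero operator. So $u$ takes at most $3n/h$ values. With $d:=(w-u)/h$, we may also assume that $d\geq7$, and that $d\leq34$ if $h<\ell$.

Let $\Lambda_u:=\{u-h,\ldots,u+h-1\}$. The matrix $k_{u,w}$ is supported in $\Lambda_u\times\Lambda_w$, all its row and column sums vanish, and by \eqref{Deltah}
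\begin{equation}\label{kbound}
 |k_{u,w}(s,t)|\leq C\delta h\ell^{-3}\ee^{-\kappa d}.
\end{equation}

\emph{Step 4: forgetting the pairing.} The $K$ units with $\ee^{-M}<\ell x\leq1$ satisfy $1-a\geq\ee^{-M}/\ell$ and $a\geq\ee^{-3/\ell}$. Hence $g_\theta(t)\geq4\mu$ for $1\leq t\leq36\ell$, where now $\mu:=cK/\ell$. Consider all rectangles $\Lambda_u\times\Lambda_w$ with $7h\leq w-u\leq34h$. Their cells satisfy $0<t-s<36h$, and each cell lies in at most four of them. By splitting the variables $\xi_{s,t}$ of \eqref{repr} into independent Poisson summands, we can therefore attach to each rectangle a \emph{table} of independent Poisson variables with mean $\mu$, one for each cell. The tables are independent of each other and of the remaining summands.

For one table, let $\nu$ be its total, $\nu'_s$ its row sums and $\nu''_t$ its column sums. Since $\bone_{\{s<k\leq t\}}=\bone_{\{k\leq t\}}-\bone_{\{k\leq s\}}$, the vector $Y$ depends on the table only through these margins. Given $\nu$, the table counts $\nu$ independent uniform points of the rectangle. So, given the margins, the mean of the entry $(s,t)$ is $\mu\,\omega(s,t)$, where
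\[
 \omega(s,t):=\frac{\nu'_s\nu''_t}{\mu\nu}\qquad(\text{and }\omega(s,t):=0\text{ if }\nu=0).
\]
In particular, $\EE\omega(s,t)=1$. Given $\nu$, the row sums and the column sums are independent multinomial vectors with $2h$ equally likely classes. Consequently,
\begin{equation}\label{omega}
\begin{split}
 \EE\bigl(\omega(s,t)\omega(s',t')\bigr)
 &=\frac{\EE\bigl((\nu-1+2h\bone_{\{s=s'\}})(\nu-1+2h\bone_{\{t=t'\}})\bone_{\{\nu\geq1\}}\bigr)}{(4h^2\mu)^2}\\
 &=m_0+m_1\bigl(\bone_{\{s=s'\}}+\bone_{\{t=t'\}}\bigr)+m_2\bone_{\{s=s',\,t=t'\}} .
\end{split}
\end{equation}
As $\nu$ is Poisson with mean $4h^2\mu$, we have $0\leq m_i\leq b^i$ for $i=0,1,2$, where $b:=1/(2h\mu)$.

For each pair $(u,w)$ in \eqref{local}, choose points $u=u_0<u_1<\cdots<u_q=w$ of $h\ZZ$ with steps between $7h$ and $34h$, taking $q=1$ if $d\leq34$. Let $\omega_i$ belong to the table on $\Lambda_{u_{i-1}}\times\Lambda_{u_i}$, and put
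\[
 S_{u,w}:=\sum_{s,t}k_{u,w}(s,t)\,\omega_1(s,u_1)\,\omega_2(u_1,u_2)\cdots\omega_q(u_{q-1},t).
\]
For $q=1$, the product means $\omega_1(s,t)$. Write $T_{s,t}=T_{s,u_1}T_{u_1,u_2}\cdots T_{u_{q-1},t}$, apply \eqref{mecke} to one entry of each of the $q$ tables, and condition on the margins of all tables and on the remaining summands. This gives
\begin{equation}\label{score}
 \EE_\theta\cL_{\Delta_h}\varphi(Y)=\EE_\theta\Bigl(\varphi(Y)\sum_{u,w}S_{u,w}\Bigr).
\end{equation}

\emph{Step 5: second moments.} The variables $S_{u,w}$ are orthogonal. Indeed, if $u<u'$, then the first table of $S_{u,w}$ does not occur in $S_{u',w'}$. Integrating over it replaces $\omega_1$ by $1$, and $\sum_sk_{u,w}(s,t)=0$. If $w>w'$, the same argument applies to the last table.

Now expand $\EE_\theta S_{u,w}^2$ by \eqref{omega}. Because the row and column sums of $k_{u,w}$ vanish, only the terms containing both $\bone_{\{s=s'\}}$ and $\bone_{\{t=t'\}}$ survive. So $\EE_\theta S_{u,w}^2$ equals $\sum_{s,t}k_{u,w}(s,t)^2$ multiplied by $m_2$ if $q=1$, and by $(m_1+m_2)^2(m_0+2m_1+m_2)^{q-2}$ if $q\geq2$. In both cases
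\[
 \EE_\theta S_{u,w}^2\leq(1+b)^{2(q-1)}\mu^{-2}\max_{s,t}k_{u,w}(s,t)^2 .
\]
The case $q\geq2$ occurs only for $h=\ell$. Then $b\leq C/K\leq\kappa$ if $K$ is large enough, and $q\leq d/7$. By \eqref{kbound}, therefore, $\EE_\theta S_{u,w}^2\leq C\delta^2h^2K^{-2}\ell^{-4}\ee^{-\kappa d}$ in all cases. Summing over $u$ and $d$ and using \eqref{score}, we get
\[
 |\EE_\theta\cL_{\Delta_h}\varphi(Y)|\leq\frac{C\delta\sqrt{nh}}{K\ell^2}.
\]
Summation over $h=1,2,4,\ldots,\ell$ completes the proof.
\proofend

We now fix notation for the rest of the paper. Put $L:=\log n$. Given $A\geq1$, choose constants $\eta$, $D$, $M$, in this order, such that
\begin{equation}\label{constants}
 0<\eta<\tfrac12,\qquad D\geq A+10,\quad6\ee^{-D}\leq\eta,\qquad M\geq2D+1,\quad\ee^M\text{ is a power of two}.
\end{equation}
When \eqref{mixing} is assumed, we also take $M$ so large that $\PP(x(\alpha_1)>\ee^{-M})>0$ and that $\psi_1/2\leq\psi(a)\leq2\psi_1$ whenever $x(a)\leq\ee^{-M}$. The constants $C,c$ may depend on all these fixed data, and $n$ is always sufficiently large. At the end we let $n\to\infty$, then $M\to\infty$, and then $\eta\to0$.

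For $j\geq0$, put $\ell_j:=\ee^{jM}$ and $u_j(a):=\log(\ell_jx(a))$. \emph{Band} $j$ consists of the units with $-M<u_j\leq0$. Let $J$ be the smallest integer with $\ell_J\geq n$, and call a unit \emph{slow} if it lies in a band $j\geq J$. Let $K_j$, $j<J$, be the number of units in band $j$, let $K_J$ be the number of slow units, and put $\bK:=(K_0,\ldots,K_J)$.

Let $c_{j,k}$ be the Fourier coefficients of band $j$ defined in \eqref{cjk}, with frequencies $\tau_k=2\pi k/(M+2D)$. For $j<J$, each $c_{j,k}$ is a sum of $K_j$ terms of modulus at most $Cn^\eta\ell_j$. The \emph{$\vare$-code} of band $j$ is the list of the integer parts of the real and imaginary parts of
\[
 \vare^{-1}\ee^{-\pi\tau_k/2}c_{j,k},\qquad0\leq\tau_k\leq(A+10)L .
\]
Finally, let $\bZ$ consist of the $\vare_j$-codes of the bands $j<J$ with $K_j>\sqrt L$, where
\[
 \vare_j:=n^{-\eta}\,\frac{\max\{K_j\ell_j^2,K_0\}}{\sqrt{n\ell_j}} .
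\]
For these bands, $\vare_j\geq1/n$ and $K_j\ell_j/\vare_j\leq n^\eta\sqrt{n/\ell_j}\leq n$.

\begin{Lem}\label{Lupper}
Uniformly over all random elements $\bal$ of $\cA_n$,
\[
 I(\bal;Y)\leq\Ent(\bZ\,|\,\bK)+o(L^3).
\]
\end{Lem}

\noindent{\bf Proof.}
We construct two finite-valued functions on $\cA_n$: a fine code $\mathsf f$, and a coarse code $\mathsf c$ which contains $\bK$ and $\bZ$.

\emph{The slow units.} These satisfy $1-a\leq2/n$. By Taylor's formula with $d:=\lceil L\rceil$,
\[
 \Bigl|a^t-\sum_{m<d}\binom tm(a-1)^m\Bigr|\leq\frac{2^d}{d!},\qquad0\leq t<n,
\]
and the right-hand side decays faster than any power of $n$. For $m<d$, record the sum of $v(a_i)n^m(1-a_i)^m/m!$ over the slow units on a grid of mesh $n^{-8}$. These sums are at most $2\lambda n^A$, so the record takes $\ee^{O(L^2)}$ values. It determines the contribution of the slow units to $r_{\ba}(t)$, $0\leq t<n$, up to $CLn^{-8}$.

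\emph{The fine code.} Let $\mathsf f$ consist of this record and of the $n^{-8}$-codes of all bands $j<J$. It takes $\ee^{O(L^3)}$ values. By Lemma \ref{Lcode},
\begin{equation}\label{fine}
 \mathsf f(\ba)=\mathsf f(\ba')\qquad\text{implies}\qquad\max_{0\leq t<n}|r_{\ba}(t)-r_{\ba'}(t)|\leq n^{-5}.
\end{equation}

\emph{The coarse code.} Let $\mathsf c$ consist of $\bK$, $\bZ$, the record of the slow units, and the following data for each $j<J$. If $K_j\leq\sqrt L$, record the coefficients in band $j$ on a grid of mesh $n^{-2A-8}$. If $K_j>\sqrt L$, record the contribution of band $j$ to $r_{\ba}(0),\ldots,r_{\ba}(16)$ on a grid of mesh $n^{-8}$. Apart from $\bZ$, these data take $\ee^{O(L^{5/2})}$ values, so
\begin{equation}\label{Hc}
 \Ent(\mathsf c)\leq\Ent(\bZ\,|\,\bK)+O(L^{5/2}).
\end{equation}
We claim that
\begin{equation}\label{coarse}
 \mathsf c(\ba)=\mathsf c(\ba')\qquad\text{implies}\qquad\TV(P_{\ba},P_{\ba'})\leq CL^2n^{-\eta/2}.
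\end{equation}
To see this, pass from $\ba$ to $\ba'$ by exchanging first the slow units and then one band at a time. This never changes $\bK$. For $1-a\geq n^{-A}$ and $t<n$, the derivative of $v(a)a^t$ is at most $Cn^{2A}$. Thus, by \eqref{crude}, exchanging the slow units or a band with $K_j\leq\sqrt L$ costs at most $CLn^{-6}$ in total variation.

Let $K_j>\sqrt L$, and let $\Delta$ be the change of the covariance function when band $j$ is exchanged. By Lemma \ref{Lcode} and a termwise estimate,
\[
 |\nabla^i\Delta(t)|\leq C\ell_j^{-i}\min\bigl\{L\vare_j,\ K_j\ell_j\exp(-2\ee^{-M}t/\ell_j)\bigr\},\qquad0\leq i\leq3 .
\]
Bound the minimum by the geometric mean with weights $1-\eta/2$ and $\eta/2$. This shows that \eqref{hyp} holds with $\kappa=\eta\ee^{-M}$ and $\delta=CLn^{\eta/2}\vare_j$. By Proposition \ref{P}, the exchange costs at most $CLn^{-\eta/2}$. Since $J=O(L)$, \eqref{coarse} follows.

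\emph{The information given $\mathsf f$.} We have $I(\bal;Y)=I(\mathsf f;Y)+I(\bal;Y\,|\,\mathsf f)$, and we show that the last term is bounded. Choose a representative population for each value of $\mathsf f$. In model (G), the term is at most the mean divergence of $P_{\bal}$ from the law of the representative. This divergence is bounded, because both covariance matrices are at least $\lambda/4$ times the identity and, by \eqref{fine}, differ by at most $n^{-4}$ in Hilbert--Schmidt norm.

In model (P), use \eqref{crude} and \eqref{fine} to construct $Y'$ which, given $\bal$, has the law of the representative and satisfies $\PP(Y\neq Y')\leq n^{-3}$. Given $\mathsf f$, it is independent of $\bal$. Let $Q_0$ be the law with mass function $q_0(y):=\prod_{k=1}^n((y_k+1)(y_k+2))^{-1}$ on the vectors of non-negative integers. Since $\EE X_k\leq\lambda n^A$, Jensen's inequality gives $\EE(\log q_0(Y))^2\leq Cn^2L^2$. Hence
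\[
 I(\bal;Y\,|\,\mathsf f)\leq\Ent(Y\,|\,Y')\leq\log2-\EE\bigl(\bone_{\{Y\neq Y'\}}\log q_0(Y)\bigr)\leq\log2+CLn^{-1/2}.
\]

\emph{The information about $\mathsf f$.} In either model, use \eqref{coarse} to construct $Y''$ whose law given $\bal$ depends only on $\mathsf c$, with $\PP(Y\neq Y'')\leq CL^2n^{-\eta/2}$. Reveal first $Y''$, then $\bone_{\{Y\neq Y''\}}$, and then $Y$. Since $\mathsf f$ takes $\ee^{O(L^3)}$ values, the chain rule gives
\[
 I(\mathsf f;Y)\leq I(\mathsf f;Y'')+\log2+\PP(Y\neq Y'')\,O(L^3)\leq\Ent(\mathsf c)+O(1).
\]
Together with \eqref{Hc}, this proves the lemma.
\proofend

The next lemma says that the data confine $\bal$ to a set of very small prior probability.

\begin{Lem}\label{Llower}
Under the assumptions of Theorem \ref{T1}, there are measurable sets $B_n\subset(0,1)^N\times\RR^n$ and numbers $h_n$ such that
\[
 \PP\bigl((\bal,Y)\in B_n\bigr)\to1,\qquad\sup_y\PP\bigl((\bal,y)\in B_n\bigr)\leq\ee^{-h_n},
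\]
and
\[
 \frac{h_n}{L^3}\to\frac{M-2D}{4\pi^2M}\int_0^{(\gamma-12\eta)_+/(1+\beta)}(1-\gamma+\beta_*t-16\eta)_+^2\,\dd t .
\]
\end{Lem}

\noindent{\bf Proof.}
Put $y_j:=\frac12\log(n\ell_j^{\beta_*}/N)-8\eta L$. We use only the bands $j\geq1$ with $N\ell_j^{-1-\beta}\geq n^{12\eta}$ and $y_j>0$. For these, $n\ell_j^{\beta_*}/N\leq n/\ell_j$, so $y_j\leq L/2$ and $\ell_j\leq n^{1-16\eta}$. In band $j$ we use the frequencies $\sigma_k:=2\pi k/(M-2D)$, $k\geq1$, for which $\pi\sigma_k/2\leq y_j$. In all there are $O(L^2)$ pairs $(j,k)$.

Let $d_j(\sigma_k)$ and its estimator $\widehat d_j(\sigma_k)$ be as in \eqref{dj} and Lemma \ref{Lest}. The \emph{core} of band $j$ is the set where $-M+D\leq u_j\leq-D$. Let $B_n$ consist of those $(\ba,y)$ for which, for all $j$ and $k$ in use, the core of band $j$ contains at least $n^{-\eta}N\ell_j^{-1-\beta}$ units and
\[
 |\widehat d_j(\sigma_k)-d_j(\sigma_k)|\leq\vare_{j,k}:=n^{2\eta}N\ell_j^{2-\min\{\beta,1\}}\sqrt{\ell_j/n}\;\ee^{\pi\sigma_k/2}.
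\]

The number of units in the core is binomial with mean at least $cN\ell_j^{-1-\beta}\geq cn^{12\eta}$. By Chebyshev's inequality, the first requirement holds for all $j$ with probability tending to one. Next, $\PP(1-\alpha_1\leq z)\leq Cz^{1+\beta}$, so \eqref{Vbound} gives
\[
 \EE V_{\ell_j}\leq CLN\ell_j^{2-\min\{\beta,1\}} .
\]
Moreover, $\ell_j^2\leq N\ell_j^{2-\beta}$. Thus, with probability tending to one, $V_{\ell_j}+\ell_j^2\leq n^\eta N\ell_j^{2-\min\{\beta,1\}}$ for all $j$ in use. Given such an $\bal$, Lemma \ref{Lest} shows that the second requirement fails for a given pair $(j,k)$ with probability at most $Cn^{-\eta}$. Hence $\PP((\bal,Y)\in B_n)\to1$.

Now fix $y$, which fixes the estimates. Condition on the sets of indices falling in each core and on the values of all other coefficients, and suppose that the first requirement holds. Then the vectors $(\ell_j^{-3}d_j(\sigma_k))_k$ are independent for different $j$. Up to a constant, each is a sum of at least $n^{-\eta}N\ell_j^{-1-\beta}\geq n^{11\eta}$ independent copies of $(W(u)\ee^{\ii\sigma_ku})_k$. Here $u$ has a density bounded below by $c$ on $[-M+D,-D]$, and
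\[
 W(u):=\ell_j^{-3}\,v(a)\,\frac{(1-a^{\ell_j})^4}{(1-a)^2}\,\Phi_-(u),\qquad a=\frac{1-\ee^u/\ell_j}{1+\ee^u/\ell_j}.
\]
By \eqref{window}, $W\geq cn^{-\eta}$ on the core. The function $W$ is analytic and bounded by $C$ for $-M\leq\Re u\leq0$, $|\Im u|\leq1$, since there $|a|\leq1$ and $|1-a|\geq c/\ell_j$. By Cauchy's estimates, $W'$ and $W''$ are bounded by $C$ on the core. So Lemma \ref{Lball} applies, with the radii $\ell_j^{-3}\vare_{j,k}$. As $\beta/2-\min\{\beta,1\}=-\beta_*/2$, the factors in its bound satisfy
\[
 \frac{Cn^{5\eta}\ell_j^{-3}\vare_{j,k}}{(n^{-\eta}N\ell_j^{-1-\beta})^{1/2}}
 =Cn^{15\eta/2}\Bigl(\frac N{n\ell_j^{\beta_*}}\Bigr)^{1/2}\ee^{\pi\sigma_k/2}\leq\ee^{-y_j+\pi\sigma_k/2}.
\]
Since $\int_0^\infty(y_j-\pi\sigma/2)_+\,\dd\sigma=y_j^2/\pi$, the conditional probability that band $j$ meets the second requirement is at most
\[
 \exp\Bigl\{-2\sum_{k\geq1}\Bigl(y_j-\frac{\pi\sigma_k}2\Bigr)_+\Bigr\}+\exp\{-n^{\eta/2}\}
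 \leq2\exp\Bigl\{-\frac{M-2D}{\pi^2}\,y_j^2+2y_j\Bigr\}.
\]
Multiplying over $j$, we obtain the second assertion with $h_n=(M-2D)\pi^{-2}\sum_jy_j^2-O(L^2)$. The limit of $h_n/L^3$ is that of a Riemann sum in $t=jM/L$.
\proofend

We shall combine Lemma \ref{Lupper} with the following entropy estimate. For a real random variable $\xi$ and a constant $\xi_0$, comparison with a two-sided geometric law gives $\Ent(\lfloor\xi\rfloor)\leq(\log\EE|\xi-\xi_0|)_++C$. Suppose that there are functions $c^0_{j,k}$ and $z_j\leq CL$ of $\bK$ such that $\EE(|c_{j,k}-c^0_{j,k}|\,|\,\bK)\leq\vare_j\ee^{z_j}$ for all $k$ whenever $K_j>\sqrt L$. Given $\bK$, the code of such a band then has entropy at most $2\sum_{k\geq0}(z_j-\pi\tau_k/2)_++CL$. Hence
\begin{equation}\label{entropy}
 \Ent(\bZ\,|\,\bK)\leq\frac{M+2D}{\pi^2}\sum_{j<J}\EE\bigl(\bone_{\{K_j>\sqrt L\}}(z_j)_+^2\bigr)+O(L^2).
\end{equation}
This estimate does not require that $\bal\in\cA_n$.

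\medskip
\noindent{\bf Proof of Theorem \ref{T1}.}
We first show that $\limsup_nI(\bal;Y)/L^3\leq\cI(\beta,\gamma)$. Let $R:=\sum_i(1-\alpha_i)^{-1}$. For $0<s<\min\{1,1+\beta\}$,
\begin{equation}\label{tail}
 \EE R^s\leq N\EE(1-\alpha_1)^{-s}\leq CN,\qquad\text{so}\qquad\PP(\bal\notin\cA_n)\leq CNn^{-As}.
\end{equation}
Let $Q_0$ be the law used in the proof of Lemma \ref{Lupper} in model (P), and the product of $n$ standard Cauchy laws in model (G). Then $\KL(P_{\bal}\|Q_0)\leq Cn\log(2+R)$ by Jensen's inequality; in (G) we also use that $P_{\bal}$ has differential entropy at least $\frac n2\log(2\pi\ee\lambda)$. With $E:=\{\bal\in\cA_n\}$, the Cauchy--Schwarz inequality and \eqref{tail} give
\[
 \PP(E^c)\,I(\bal;Y\,|\,E^c)\leq Cn\EE\bigl(\bone_{E^c}\log(2+R)\bigr)\leq CnNn^{-As/2}.
\]
We fix $A$ so large that this tends to zero. Applying Lemma \ref{Lupper} to the law of $\bal$ given $E$, we get
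\[
 I(\bal;Y)\leq\log2+\PP(E)\Ent(\bZ\,|\,\bK,E)+o(L^3)\leq\Ent(\bZ\,|\,\bK)+o(L^3).
\]

Given $\bK$, the coefficient $c_{j,k}$ is a sum of $K_j$ independent terms, so its conditional standard deviation is at most $Cn^\eta\ell_j\sqrt{K_j}$. Thus \eqref{entropy} holds with
\[
 z_j=\tfrac12\log S_j+2\eta L+C,\qquad S_j:=\frac{n\ell_j^3K_j}{\max\{K_j\ell_j^2,K_0\}^2}\leq n .
\]
Fix $t\in(0,1)$ and let $j=\lfloor tL/M\rfloor$. The variable $K_j$ is binomial with mean of order $N\ell_j^{-1-\beta}$. If $t>\gamma/(1+\beta)$, then $K_j=0$ with probability tending to one. If $t<\gamma/(1+\beta)$, then $L^{-1}\log K_j\to\phi:=\gamma-(1+\beta)t$ and $L^{-1}\log K_0\to\gamma$ in probability. In the latter case,
\[
 L^{-1}\log S_j\to1+3t+\phi-2\max\{\phi+2t,\gamma\}=1-\gamma+\beta_*t
\]
in probability. By bounded convergence,
\[
 \limsup_{n\to\infty}\frac{I(\bal;Y)}{L^3}\leq\frac{M+2D}{4\pi^2M}\int_0^{\gamma/(1+\beta)}(1-\gamma+\beta_*t+4\eta)_+^2\,\dd t .
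\]
Letting $M\to\infty$ and then $\eta\to0$ gives the upper bound.

For the lower bound, note that $\ee^{\iota_n}$ is the density of the joint law of $(\bal,Y)$ with respect to the product of its marginals. By Lemma \ref{Llower},
\begin{equation}\label{change}
 \PP(\iota_n\leq h_n-L)\leq\PP\bigl((\bal,Y)\notin B_n\bigr)+\ee^{h_n-L}\ee^{-h_n}\to0 .
\end{equation}
The limit of $h_n/L^3$ can be made arbitrarily close to $\cI(\beta,\gamma)$. Hence $(\cI(\beta,\gamma)-\iota_n/L^3)_+\to0$ in probability. Since $\EE\ee^{-\iota_n}\leq1$, we have $\EE(-\iota_n)_+\leq1$, so this convergence also holds in $L^1$. Finally,
\[
 \EE\Bigl|\frac{\iota_n}{L^3}-\cI(\beta,\gamma)\Bigr|=\frac{I(\bal;Y)}{L^3}-\cI(\beta,\gamma)+2\EE\Bigl(\cI(\beta,\gamma)-\frac{\iota_n}{L^3}\Bigr)_+ ,
\]
and by the upper bound the right-hand side tends to zero.
\proofend

\noindent{\bf Proof of Theorem \ref{T2}.}
The first equality is an instance of Haussler's minimax theorem \cite{Hau}. It states that, for any family of Borel probability measures on a complete separable metric space, the minimax Kullback--Leibler divergence equals the supremum, over all priors, of the mutual information between the parameter and the observation.

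For an arbitrary random element $\bal$ of $\cA_n$ and a band with $K_j>\sqrt L$, we have $|c_{j,k}|/\vare_j\leq Cn^{2\eta}\sqrt{n/\ell_j}$. So \eqref{entropy} holds with $c^0_{j,k}=0$ and $z_j=\frac12(L-jM)+2\eta L+C$. By Lemma \ref{Lupper},
\[
 \limsup_{n\to\infty}\frac{\sup_{\bal}I(\bal;Y)}{L^3}\leq\frac{M+2D}{4\pi^2M}\int_0^1(1-t+4\eta)^2\,\dd t .
\]
The right-hand side tends to $1/(12\pi^2)$ as $M\to\infty$ and then $\eta\to0$.

For the lower bound, take $\beta\in(-1,0)$, $\psi\equiv1+\beta$, $\gamma\in(0,1+\beta)$ and $N=\lceil n^\gamma\rceil$. By \eqref{tail} with $s\in(\gamma,1+\beta)$, we have $\PP(\bal\in\cA_n)\to1$. So Lemma \ref{Llower} remains true for the law of $\bal$ conditioned on $\cA_n$, with $h_n-\log2$ in place of $h_n$. The argument \eqref{change} and the bound $\EE(-\iota_n)_+\leq1$ apply to this prior as well, and they give
\[
 \liminf_{n\to\infty}\frac{\sup_{\bal}I(\bal;Y)}{L^3}\geq\cI(\beta,\gamma).
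\]
By \eqref{closed}, the right-hand side tends to $\beta^2/(12\pi^2)$ as $\gamma\uparrow1+\beta$. It remains to let $\beta\downarrow-1$.
\proofend

\appendix

\bigskip
\noindent{\bf\Large Appendices}

\section{Poisson representation and sample covariances}\label{AppA}

In model (P), let $\xi_{s,t}$, for integers $s<t$, be the number of immigrants who arrive at time $s+1$ and are present for the last time at time $t$. By the colouring property of the Poisson distribution, these variables are independent and Poisson, and
\begin{equation}\label{repr}
 X_k=\sum_{s<k\leq t}\xi_{s,t},\qquad\EE\xi_{s,t}=g_{\ba}(t-s),\qquad g_{\ba}(t):=\lambda\sum_i(1-a_i)a_i^{t-1}.
\end{equation}
Multiplying the generating functions of the units, given in \cite[Proposition 2.1]{BNP1} and \cite[Proposition A.1]{BNP2}, we get
\begin{equation}\label{pgf}
 \EE\prod_{k=1}^nz_k^{X_k}=\exp\Bigl\{r_{\ba}(0)\sum_{i=1}^n(z_i-1)+\sum_{1\leq i<j\leq n}r_{\ba}(j-i)(z_i-1)z_{i+1}\cdots z_{j-1}(z_j-1)\Bigr\}.
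\end{equation}

Now consider either model, with a fixed population. For an integer $\ell\geq1$, put
\[
 U_k:=\sum_{i=1}^\ell(X_{k+\ell+i}-X_{k+i}),\qquad\rho_\ell(h):=\EE(U_0U_h),\qquad V_\ell:=\rho_\ell(0).
\]
Up to normalization, $V_\ell$ is the Allan variance \cite{All}. Let $w_\ell(z):=(1-z^\ell)^2/(1-z)$, and let $w_{\ell,i}$ be the coefficients of this polynomial. Then $U_0=\sum_iw_{\ell,i}X_{2\ell-i}$ and $U_{2\ell-1+h}=-\sum_iw_{\ell,i}X_{2\ell+h+i}$, so
\begin{equation}\label{moments}
 -\rho_\ell(2\ell-1+h)=\sum_iv(a_i)w_\ell(a_i)^2a_i^h\in[0,V_\ell],\qquad h\geq0 .
\end{equation}
For one unit, $\Var(X_\ell-X_0)\leq2\lambda\ell$, and the covariances have sum at most $2\lambda(1-a)^{-2}$. Hence
\begin{equation}\label{Vbound}
 V_\ell\leq4\lambda\sum_i\min\{\ell^3,\ \ell(1-a_i)^{-2}\}.
\end{equation}

\begin{Lem}\label{Lhaar}
Let $h\geq0$ and $h+2\ell\leq n/2$. Put $n':=\lfloor n/2\rfloor$ and $\widehat\rho_\ell(h):=\frac1{n'}\sum_{k=0}^{n'-1}U_kU_{k+h}$. This statistic has mean $\rho_\ell(h)$ and variance at most $C(\ell/n)(V_\ell+\ell^2)^2$, with an absolute constant $C$.
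\end{Lem}

\noindent{\bf Proof.}
The $U_k$ are centered. With $t=k'-k$,
\[
 \Cov(U_kU_{k+h},U_{k'}U_{k'+h})=\rho_\ell(t)^2+\rho_\ell(t+h)\rho_\ell(t-h)+\operatorname{cum}(U_k,U_{k+h},U_{k'},U_{k'+h}).
\]
We have $\sum_{t\in\ZZ}\rho_\ell(t)=0$, because the coefficients of the filter sum to zero, and $\rho_\ell(t)\leq0$ for $|t|\geq2\ell-1$ by \eqref{moments}. Hence $\sum_t|\rho_\ell(t)|\leq8\ell V_\ell$. So the first two terms, summed over $k'$, contribute at most $16\ell V_\ell^2$.

The cumulant vanishes in model (G). In model (P), write $U_k=\sum_{s<t}f_k(s,t)\xi_{s,t}$ by \eqref{repr}. Then $|f_k|\leq\ell$, and for fixed $(s,t)$ at most $4\ell$ of the numbers $f_k(s,t)$ are non-zero. The cumulant equals $\sum_{s<t}g_{\ba}(t-s)(f_kf_{k+h}f_{k'}f_{k'+h})(s,t)$. Its sum over $k'$ is at most
\[
 4\ell^3\sum_{s<t}g_{\ba}(t-s)|f_kf_{k+h}|(s,t)\leq4\ell^3V_\ell .
\]
The variance is therefore at most $(16\ell V_\ell^2+4\ell^3V_\ell)/n'$.
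\proofend

\section{Fourier coefficients on a logarithmic scale}\label{AppB}

We use the notation introduced at \eqref{constants}. Let $p:=\lceil2L\rceil$. The \emph{window} of an interval $[u',u'']$ is the function
\[
 \Phi(u):=(1+\ee^{u'-u})^{-p}(1+\ee^{u-u''})^{-p}.
\]
It is analytic on the strip $|\Im u|\leq\pi/2$. Since $|1+z|\geq\max\{1,|z|\}$ for $\Re z\geq0$, and since $2p\ee^{-D}\leq\eta L$, we have
\begin{equation}\label{window}
\begin{aligned}
 |\Phi(u)|&\leq\exp\{-p\operatorname{dist}(\Re u,[u',u''])\}&&\text{on the strip},\\
 \Phi(u)&\leq2^{-p}\leq1/n&&\text{for real }u\notin(u',u''),\\
 \Phi(u)&\geq n^{-\eta}&&\text{for }u\in[u'+D,u''-D].
\end{aligned}
\end{equation}
Let $\Phi_+$ and $\Phi_-$ be the windows of $[-M-D,D]$ and $[-M,0]$, respectively. With sums over the units of band $j$, define
\begin{align}
 c_{j,k}&:=\sum_i\frac{v(a_i)}{\Phi_+(u_j(a_i))}\,\ee^{\ii\tau_ku_j(a_i)},&&\tau_k:=\frac{2\pi k}{M+2D},\quad k\in\ZZ,\label{cjk}\\
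 d_j(\sigma)&:=\sum_iv(a_i)\,w_{\ell_j}(a_i)^2\,\Phi_-(u_j(a_i))\,\ee^{\ii\sigma u_j(a_i)},&&\sigma\geq0.\label{dj}
\end{align}
The map $u_j$ sends the open unit disc conformally onto the open strip $|\Im u|<\pi/2$. The width of this strip gives the same exponential rate in the next two lemmas, which is why the upper and lower bounds on the information agree.

\begin{Lem}\label{Lcode}
Let $j<J$ and $\vare\geq n^{-8}$. Suppose that band $j$ has the same $\vare$-code in two populations from $\cA_n$, and let $\Delta$ be the difference of its contributions to the two covariance functions. Then $|\nabla^i\Delta(t)|\leq CL\vare\ell_j^{-i}$ for $t\geq0$ and $0\leq i\leq3$.
\end{Lem}

\noindent{\bf Proof.}
Regard $a=(1-\ee^u/\ell_j)/(1+\ee^u/\ell_j)$ as a function of $u$, and put $f(u):=a^t(\ell_j(a-1))^i$. On the closed strip, $f$ is analytic and $|f(u)|\leq(2\ee^{\Re u})^i$. By \eqref{window}, $F:=f\Phi_+$ decays exponentially along the strip, and its $L^1$ norm on each horizontal line is at most $C$, uniformly in $t$ and $j$. Moving the line of integration to the boundary of the strip and using the Poisson summation formula, we get
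\[
 \sum_{m\in\ZZ}F(u+m(M+2D))=\sum_{k\in\ZZ}F_k\ee^{\ii\tau_ku},\qquad|F_k|\leq C\ee^{-\pi|\tau_k|/2}.
\]
For $u\in(-M,0]$ and $m\neq0$, the point $u+m(M+2D)$ is at distance at least $|m|D$ from $[-M-D,D]$. So the terms with $m\neq0$ have total modulus at most $Cn^{-2D}$. Divide by $\Phi_+(u)\geq n^{-\eta}$, multiply by $v(a)$, and sum over the band in each population. Writing $c_{j,k}$ and $c'_{j,k}$ for the two sets of coefficients, we obtain
\[
 \ell_j^i|\nabla^i\Delta(t)|\leq C\sum_{k\in\ZZ}\ee^{-\pi|\tau_k|/2}|c_{j,k}-c'_{j,k}|+Cn^{A+\eta-2D}.
\]
As $c_{j,-k}=\overline{c_{j,k}}$ and the codes agree, each of the $O(L)$ terms with $|\tau_k|\leq(A+10)L$ is at most $C\vare$. The other terms sum to at most $Cn^{-9}$, because $|c_{j,k}|,|c'_{j,k}|\leq\lambda n^{A+\eta}$. The last term is also at most $Cn^{-9}$.
\proofend

\begin{Lem}\label{Lest}
Let $\ell_j\leq n^{1-2\eta}$ and $0\leq\sigma\leq L$. There is a function $\widehat d_j(\sigma)$ of $Y$ such that, for every population,
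\[
 \EE|\widehat d_j(\sigma)-d_j(\sigma)|^2\leq Cn^\eta\,\frac{\ell_j}n\,\ee^{\pi\sigma}\,(V_{\ell_j}+\ell_j^2)^2 .
\]
\end{Lem}

\noindent{\bf Proof.}
Write $\ell=\ell_j$, and expand $b(z):=\Phi_-(u_j(z))\ee^{\ii\sigma u_j(z)}=\sum_{h\geq0}b_hz^h$. This function is analytic in the unit disc and continuous on its closure, with $b(\pm1)=0$. For $z=\ee^{\ii\omega}$ we have $x(z)=-\ii\tan(\omega/2)$ and $|b(z)|\leq\ee^{\pi\sigma/2}|1+\ell x(z)|^{-1}$. By Parseval's identity,
\begin{equation}\label{b2}
 \sum_h|b_h|^2\leq\frac{\ee^{\pi\sigma}}{2\pi}\int_{-\pi}^\pi\frac{\dd\omega}{1+\ell^2\tan^2(\omega/2)}=\frac{\ee^{\pi\sigma}}{1+\ell}.
\end{equation}

Let $q:=\lceil4/\eta\rceil$. On the strip, the derivatives of $\log b$ in $u$ of orders $1,\ldots,q$ are bounded by $CL$. On the circle, $\dd u/\dd\omega=1/\sin\omega$ and $2/|\sin\omega|=|x|+|x|^{-1}$. Hence the derivatives of $b(\ee^{\ii\omega})$ of order at most $q$ are bounded by
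\[
 CL^q(|x|+|x|^{-1})^q\min\{1,\ \ee^M\ell|x|,\ (\ell|x|)^{-1}\}^p\,\ee^{\pi\sigma/2}\leq C(L\ell)^q\ee^{\pi\sigma/2}.
\]
They tend to zero at $\omega=0$ and $\omega=\pm\pi$, since $p>q$. Integration by parts gives $|b_h|\leq C(L\ell/h)^q\ee^{\pi\sigma/2}$. With $h_0:=\lfloor\ell n^\eta\rfloor$, this estimate and \eqref{b2} yield
\[
 \sum_{h\leq h_0}|b_h|\leq Cn^{\eta/2}\ee^{\pi\sigma/2},\qquad\sum_{h>h_0}|b_h|\leq n^{-1}\ee^{\pi\sigma/2}.
\]

By \eqref{moments}, the sum of $v(a_i)w_\ell(a_i)^2b(a_i)$ over all units equals $-\sum_hb_h\rho_\ell(2\ell-1+h)$. By \eqref{window} and \eqref{moments}, the units outside band $j$ contribute at most $V_\ell/n$ to this sum. Therefore
\[
 \widehat d_j(\sigma):=-\sum_{h\leq h_0}b_h\,\widehat\rho_\ell(2\ell-1+h)
\]
has bias at most $2\ee^{\pi\sigma/2}V_\ell/n$. Lemma \ref{Lhaar} and Minkowski's inequality give the required bound on its variance.
\proofend

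\section{A small ball estimate for random trigonometric sums}\label{AppC}

The proof of the next lemma uses Esseen's Fourier method for concentration functions \cite{Ess}.

\begin{Lem}\label{Lball}
Fix $c_0>0$ and a compact interval of length $\Lambda>0$. Let $u_1,\ldots,u_K$ be independent and identically distributed on this interval, with a density at least $c_0$, and let $K\geq n^{11\eta}$. Let $W$ be a $C^2$ function on the interval with $W\geq c_0n^{-\eta}$ and $|W|,|W'|,|W''|\leq1/c_0$. Let $\sigma_k:=2\pi k/\Lambda$, and let $d\geq1$ satisfy $\sigma_d\leq L$. Then, for all complex $z_1,\ldots,z_d$, all positive $\vare_1,\ldots,\vare_d$ and all $n\geq n_0$,
\[
 \PP\Bigl(\Bigl|\sum_{i=1}^KW(u_i)\ee^{\ii\sigma_ku_i}-z_k\Bigr|\leq\vare_k,\ k=1,\ldots,d\Bigr)
 \leq\prod_{k=1}^d\Bigl(\frac{Cn^{5\eta}\vare_k}{\sqrt K}\Bigr)^2+\exp\{-n^{\eta/2}\},
\]
where $C$ and $n_0$ depend only on $c_0$, $\Lambda$ and $\eta$.
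\end{Lem}

\noindent{\bf Proof.}
Regard one summand as a vector in $\RR^{2d}$. Its characteristic function at $\theta\neq0$ is $\phi(\theta)=\EE\ee^{\ii G(u_1)}$, where $G=WP$ and $P$ is a real trigonometric polynomial with mean zero and mean square $|\theta|^2/2$ over the interval. So $G$ has a zero and $\max|G|\geq cn^{-\eta}|\theta|$. It follows that $g:=\max|G'|\geq cn^{-\eta}|\theta|$. Moreover, $|G''|\leq CL^{5/2}|\theta|$, since $d\leq CL$. Hence $g/2\leq|G'|\leq g$ on some subinterval of length $n^{-2\eta}$, and $G$ maps it monotonically onto an interval of length $s\geq gn^{-2\eta}/2$. By a change of variables,
\begin{align*}
 1-|\phi(\theta)|^2&=\EE\bigl(1-\cos(G(u_1)-G(u_2))\bigr)
 \geq\frac{c_0^2}{g^2}\int_0^s\!\!\int_0^s(1-\cos(y-y'))\,\dd y\,\dd y'\\
 &\geq\frac{cs^2}{g^2}\min\{1,s^2\}\geq cn^{-10\eta}\min\{1,|\theta|^2\}.
\end{align*}
Consequently,
\[
 |\phi(\theta)|^K\leq\exp\{-cKn^{-10\eta}|\theta|^2\}+\exp\{-cn^\eta\}.
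\]

The function $y\mapsto\int_{-1}^1(1-|t|)\ee^{\ii ty}\,\dd t$ is non-negative, and is at least $1/2$ on $[-1,1]$. Applying this in each of the $2d$ real coordinates, we see that the probability in question is at most
\[
 4^d\prod_{k=1}^d\vare_k^2\int|\phi(\theta)|^K\,\dd\theta,
\]
where the integral is over $\prod_{k=1}^d[-1/\vare_k,1/\vare_k]^2$. The first term of our bound on $|\phi|^K$ has integral $(\pi n^{10\eta}/(cK))^d$ over $\RR^{2d}$, which gives the product in the statement. The second term contributes at most $16^d\exp\{-cn^\eta\}\leq\exp\{-n^{\eta/2}\}$.
\proofend

\end{document}
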